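# A sharp noise threshold for degeneracy in the trust region approach to the maximum weight clique problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A maximal clique is *regular* if all outside vertices are attached to it with the same weight. Busygin showed that such a clique gives a stationary point of a trust region program. This point is determined by its Lagrange multiplier unless the multiplier is an eigenvalue. We find how much noise removes this degeneracy.

Take any weighted graph with a regular clique of any size, and flip each pair of the $N$ outside vertices independently with probability $p\le 1/2$. If $Np-\ln N\to\infty$, the degeneracy disappears with high probability, and this condition is best possible. For integer weights, the clique is listed with high probability in polynomial time when $p\ge \ln N/N$. When $p=c\ln N/N$ with $0<c<1$, the time is $2^{(1+o(1))N^{1-c}}$ up to a polynomial factor. Under the randomized Exponential Time Hypothesis, this exponent is optimal up to a constant factor for $c>1/2$, and up to a logarithmic factor otherwise. The main tool is an extension of the Costello–Vu rank theorem to sparse perturbations of an arbitrary real symmetric matrix.

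*Key words:* maximum weight clique, trust region, regular clique, smoothed analysis, random symmetric matrices

## 1 Introduction

Throughout, $G(V,E)$ is a simple graph on $n$ vertices with positive vertex weights $w_i$. We write $W(S)$ for the weight of a set $S$, $w_{\min}$ for the least vertex weight, and $\bar A$ for the adjacency matrix of the complement of $G$. Put $z_i=\sqrt{w_i}$, $Z=\operatorname{diag}(z)$ and

$$A^{(w)}=zz^T-Z\bar AZ-w_{\min}I. \tag{1}$$

The *indicator* $x^Q$ of a clique $Q$ equals $z_i/W(Q)$ on $Q$ and zero elsewhere. We call a clique $Q\ne V$ *regular* with *defect* $\tau>0$ if, for every $v\notin Q$, the non-neighbors of $v$ in $Q$ weigh exactly $\tau$.

By Busygin's weighted form [3] of the Motzkin–Straus theorem [17], the indicators of maximum weight cliques maximize $x^TA^{(w)}x$ subject to $z^Tx=1$, $x\ge0$. His heuristic QUALEX-MS trades nonnegativity for a spherical constraint and examines stationary points, including those that are not optimal. With the radius left free, a *stationary point with multiplier* $\mu$ is a solution of

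$$A^{(w)}x-\mu x\in\mathbb Rz,\qquad z^Tx=1. \tag{2}$$

The theoretical support for the method is [3, Theorem 8]: the indicator of a regular clique satisfies (2) with $\mu=\tau-w_{\min}$. If (2) has other solutions with this $\mu$, we call the clique *degenerate*. Busygin singles out degeneracy as the apparent worst case of the method and suggests that it needs a procedure of its own.

The definition of a regular clique says nothing about the edges among the outside vertices, but degeneracy depends on them. We ask how much these edges must be disturbed before every regular clique, in every graph, becomes nondegenerate and easy to find.

Fix $G$, $w$ and a regular clique $Q$, and let $N=n-|Q|$. The *perturbed graph* $G'$ is obtained by flipping each pair in $V\setminus Q$ between edge and non-edge, independently with probability $p\le1/2$. The clique $Q$ stays regular. "With high probability" (whp) means with probability $1-o(1)$ as $N\to\infty$, uniformly over the deterministic data. We prove the following.

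- If $Np-\ln N\to\infty$, then $Q$ is whp nondegenerate in $G'$. This condition cannot be weakened (Theorem 9).
- For integer weights, an algorithm that sees only $G'$ and $w$ whp lists $Q$ in polynomial time if $p\ge\ln N/N$. If $p=c\ln N/N$ with $0<c<1$, it needs an extra factor $2^{(1+o(1))N^{1-c}}$ (Theorem 10).
- For each rational $c\in(0,1)$, no polynomial algorithm finds a regular clique of the given defect unless $NP=RP$. Under the randomized Exponential Time Hypothesis, the exponent $N^{1-c}$ is optimal up to a factor $O(\ln N)$, and up to a constant factor if $c>1/2$ (Theorem 12).
- For rational $c\in(0,1/6)$, even a clique of size $|Q|$ cannot be found in polynomial time unless $NP=RP$ (Theorem 13).

In the unweighted case, regular cliques are the $(0,\tau)$-regular sets of the complement. Their existence is NP-complete to decide [14]. They can be found in time exponential in an eigenvalue multiplicity by the method of Cardoso, Lozin, Luz and Pacheco [5]; see also the survey [4]. Our algorithm uses this enumeration, and our task is to bound the multiplicity.

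The noise model is an instance of smoothed analysis [20]. It is complementary to the semirandom model of Feige and Kilian [11], in which the edges leaving the clique are random and the outside is adversarial. Recent algorithms for that model need cliques of size about $\sqrt{n\log n}$ [13]. We assume exact regularity instead, and need no lower bound on $|Q|$.

The closest earlier result on the matrix side is the theorem of Costello and Vu [7] on the rank of $G(N,p)$. It has been extended to nonzero edge weights [8], to singular value bounds [1] and to constant average degree [12]. In all of these the matrix being perturbed is zero off the diagonal. General shifts have been treated for dense symmetric noise [10,18] and for nonsymmetric noise of density $N^{-1+\epsilon}$ [21]. Theorem 2 below allows an arbitrary real symmetric shift in the whole Costello–Vu range of densities, which to our knowledge is new.

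Section 2 proves the matrix theorem, and Section 3 applies it to the trust region problem. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 discusses what remains open.

## 2 The Costello–Vu theorem and its generalization

Let $F$ be a real symmetric $N\times N$ matrix. For $i\neq j$ let $s_{ij}=s_{ji}$ be nonzero reals, and let $\xi_{ij}=\xi_{ji}$ be Bernoulli variables with mean $p$, independent over unordered pairs. Define

$$M_{ii}=F_{ii},\qquad M_{ij}=F_{ij}+s_{ij}\xi_{ij}\quad(i\ne j). \tag{3}$$

An index $i$ is *touched* if $\xi_{ij}=1$ for some $j$. Let $U$ be the set of untouched indices and $\mathbb R^U$ the space of vectors supported in $U$. The support of a subspace is the union of the supports of its vectors.

**Theorem 1 (Costello–Vu [7])** *Let $F=0$, let all $s_{ij}=1$, and let $c\ln N/N\le p\le1/2$ with $c>1/2$ fixed. Then whp $\ker M=\mathbb R^U$.*

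We remove the assumptions on $F$ and $s$.

**Theorem 2** *Fix $c,\epsilon>0$ and let $c\ln N/N\le p\le1/2$. Whp, uniformly in $F$, $s$ and $p$, the support of $\ker M$ contains at most $N^{1-2c+\epsilon}$ touched indices. In particular, whp*

$$\dim\ker M\le|U|+N^{1-2c+\epsilon}, \tag{4}$$

*and if $c>1/2$, then whp*

$$\ker M=\ker F\cap\mathbb R^U. \tag{5}$$

We keep the scheme of [6,7], which exposes the matrix one row and column at a time. There, kernel vectors of small support are excluded by expansion properties of the random graph. That argument is unavailable here, since $F$ can cancel the noise. It is replaced by Lemma 5 and by a resampling step at the end of the proof.

We begin with Littlewood–Offord estimates. They are essentially those of [7, Section 8], and we include the proof to cover the form we need.

**Lemma 3** *Let $\xi_1,\dots,\xi_m$, $m\le N$, be independent Bernoulli variables with mean $p\le1/2$.*

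*(a) An affine function of them with $t\ge1$ nonzero linear coefficients vanishes with probability at most $\min\{(2pt)^{-1/2},(1+e^{-2pt})/2\}$.*

*(b) A quadratic polynomial in which at least $\gamma N^2$ monomials $\xi_i\xi_j$, $i<j$, occur vanishes with probability $O_\gamma((Np)^{-1/4})$.*

**PROOF.** (a) Write $\xi_i=\alpha_i\beta_i$ with independent Bernoulli factors of means $2p$ and $1/2$. Let $k$ count the relevant indices with $\alpha_i=1$. Given $\alpha$, Erdős's lemma [9] bounds the probability by $\binom{k}{\lfloor k/2\rfloor}2^{-k}$. This is at most $(k+1)^{-1/2}$, and at most $1/2$ if $k\geq1$. Now use Jensen's inequality, $\mathbf E\,(k+1)^{-1}\le(2pt)^{-1}$ and $\mathbf P(k=0)\le e^{-2pt}$.

(b) Split the variables into groups $I_1,I_2$ so that at least half of the monomials cross. At least $\gamma N/4$ indices $j\in I_2$ each lie in at least $\gamma N/4$ crossing monomials; call them rich. Resample the variables of $I_1$. By Cauchy–Schwarz, the squared probability in question is at most the probability that the old and new values of the polynomial agree.

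The difference of these values is affine in the variables of $I_2$. By (a), the coefficient of each rich variable vanishes with probability $O_\gamma((Np)^{-1/2})$. By Markov's inequality, the same bound holds for the event that half of these coefficients vanish. Outside that event, apply (a) to the variables of $I_2$. □

In proving Theorem 2 we may assume $c\le1$ and $\epsilon<1$, since for $c=1$ its bound is already below one. Fix

$$0<\eta<\min(c,\epsilon)/10,\qquad \zeta=(1-e^{-2\eta})/8\le\eta.$$

Choose $\delta\in(0,1/8)$ so small that $(e/(\zeta\delta))^{2\delta}\le e^{\zeta/4}$, and put

$$r=N^{1-c+3\eta},\qquad L=\lfloor N/(\ln N)^{1/3}\rfloor .$$

We take $N$ large, so that in particular $2r<\delta N$.

**Definition 4** *Let $M'$ be a symmetric matrix of order at most $N$. A vector $x$ is* sparse *if $|\operatorname{supp}x|\le\delta N$. It is* weak *for $M'$ if it is sparse and $M'x$ has at most one nonzero coordinate outside $\operatorname{supp}x$. The set $Y(M')$ is the union of $\operatorname{supp}x\cup\operatorname{supp}M'x$ over all weak $x$.*

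**Lemma 5** *Let $M'$ be the principal submatrix of $M$ on a fixed set of $m\ge N-L$ indices. Then*

$$\mathbf P\big(|Y(M')|\ge2r\big)\le\exp(-N^\eta).$$

*If $p\ge2\ln N/N$, then whp $Y(M')=\emptyset$.*

**PROOF.** Call a nonempty set $T$ *closed* if there is a vector $x$ with support exactly $T$ such that $M'x$ has at most $|T|$ nonzero coordinates outside $T$. We first bound the probability that a given $T$ of size $t\le2\delta N$ is closed.

Restrict the rows outside $T$ to the columns in $T$. This gives independent vectors $g_1,\dots,g_{m-t}\in\mathbb R^T$. Say that $J\subseteq\{1,\dots,i\}$ is *alive at time $i$* if

$$J=\{j\le i:\ g_j^Tx\ne0\}$$

for some $x\in\mathbb R^T$ without zero coordinates; call such an $x$ a witness. Put

$$K_i^J=\{x\in\mathbb R^T:\ g_j^Tx=0\text{ for all }j\le i,\ j\notin J\},\qquad
\Phi_i=\sum_{J\text{ alive at time }i}\zeta^{|J|}\,2^{\dim K_i^J}.$$

Then $\Phi_0=2^t$, and $\Phi_{m-t}\ge\zeta^t$ if $T$ is closed.

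Every set alive at time $i+1$ is $J$ or $J\cup\{i+1\}$ for some $J$ alive at time $i$. Condition on $g_1,\dots,g_i$, fix such a $J$, and write $K=K_i^J$. Witnesses of both successors lie in $K$. Let $\theta$ be the total contribution of the two successors to $\Phi_{i+1}$, divided by the contribution of $J$ to $\Phi_i$. The successor $J\cup\{i+1\}$ adds at most $\zeta$ to $\theta$. The successor $J$ adds at most $1$, and at most $1/2$ if $g_{i+1}\not\perp K$. Write $g_{i+1}=f+h$, where $f$ comes from $F$ and $h$ is the noise. There are three cases.

1. *$tp\le\eta$ and $f\perp K$.* If $h=0$, then $J\cup\{i+1\}$ is not alive. If $h$ has exactly one nonzero entry, then $J$ does not stay alive, because a witness has no zero coordinate. Hence
$$\mathbf E\theta\le1-tp(1-p)^{t-1}+\zeta tp\le1-(1-2\eta)tp.$$
2. *$tp\le\eta$ and $f\not\perp K$.* Now $h=0$ implies $g_{i+1}\not\perp K$. Hence $\mathbf E\theta\le\zeta+1/2+tp\le1-tp$.
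3. *$tp>\eta$.* Apply Lemma 3(a) to $g_{i+1}^Tx$ for a fixed witness $x$ of $J$. It shows that $g_{i+1}\not\perp K$ with probability at least $4\zeta$. Hence $\mathbf E\theta\le\zeta+1-2\zeta=1-\zeta$.

Let $\psi=(1-2\eta)tp$ if $tp\le\eta$, and $\psi=\zeta$ otherwise. We have shown that $\mathbf E\Phi_{i+1}\le e^{-\psi}\mathbf E\Phi_i$. By Markov's inequality, the expected number of closed sets of size $t$ is at most

$$\left(\frac{2eN}{\zeta t}\right)^te^{-(m-t)\psi}. \tag{6}$$

If $tp>\eta$, then (6) is at most $e^{-\zeta N/4}$, by the choice of $\delta$ and because $m-t\ge N/2$. If $tp\le\eta$, then $m-t=(1-o(1))N$, and (6) is the $t$-th power of

$$\frac{2eN}{\zeta t}\,e^{-(1-2\eta-o(1))Np}.$$

For $t\ge r$ this quantity is at most $N^{-\eta+o(1)}\le1/2$. So, except with probability $\exp(-N^\eta)$, no closed set has size in $[r,2\delta N]$.

If $p\ge2\ln N/N$, the same quantity is at most $N^{-1/2}$ for all $t\ge1$. Then whp there is no closed set of size at most $2\delta N$, hence no nonzero weak vector. This proves the second claim.

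Now suppose that no closed set has size in $[r,2\delta N]$. Let $S$ be the union of the supports of the weak vectors, and assume $|S|\ge r$. Choose weak vectors one at a time, each enlarging the union $T$ of the chosen supports, and stop as soon as $|T|\ge r$. Then $|T|\le2\delta N$, and at most $|T|$ vectors were chosen. A generic linear combination of them shows that $T$ is closed, a contradiction. Thus $|S|<r$.

Finally, consider the linear map that sends $x\in\mathbb R^S$ to the part of $M'x$ outside $S$. Its image contains the unit vector $e_j$ for every $j\in Y(M')\setminus S$. Hence $|Y(M')\setminus S|\le|S|$ and $|Y(M')|<2r$. □

Next we exclude kernel vectors of large support.

**Lemma 6** *Whp $\ker M$ is spanned by sparse vectors.*

**PROOF.** Order the indices uniformly at random, independently of $M$. Let $M_m$ be the principal submatrix on the first $m$ indices. Let $K_m$ be its kernel, $K_m^0$ the span of the sparse vectors in $K_m$, and

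$$\Delta_m=\dim K_m-\dim K_m^0.$$

We must show that $\Delta_N=0$. By Lemma 5, whp

$$|Y(M_m)|<2r\qquad(N-L\le m\le N). \tag{7}$$

Since $K_m^0$ is supported in $Y(M_m)$, all its vectors are then sparse.

*The initial value.* A symmetric matrix of nullity $k$ has a nonsingular principal submatrix omitting exactly $k$ indices, and its Schur complement is zero. So the $\binom k2$ independent entries among the omitted indices are determined by the other entries. A union bound over the omitted set gives

$$\mathbf P(\Delta_{N-L}>L/4)\le2^N(1-p)^{L^2/40}=o(1).$$

*One step.* For $N-L\le m<N$ write

$$M_{m+1}=\begin{pmatrix}M_m&y\\y^T&a\end{pmatrix}.$$

The nullity grows by at most one. Under (7), every $x\in K_m^0$ with $y^Tx=0$ gives $(x,0)\in K_{m+1}^0$. Therefore $\Delta_{m+1}\le\Delta_m+2$.

Call the step *interfering* if the new index belongs to $Y(M_{m+1})$. For a sparse $x\in K_m$, the vector $(x,0)$ is weak for $M_{m+1}$, and its image is $(y^Tx)e_{m+1}$. So in a non-interfering step $y\perp K_m^0$, and $\dim K_{m+1}^0\ge\dim K_m^0$.

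When $|Y(M_m)|<2r$, we also define *unlucky* steps, in two cases.

- Suppose $\Delta_m>0$. Select $x\in K_m\setminus K_m^0$ as a function of $M_m$, and call the step unlucky if $y^Tx=0$. As $x$ is not sparse, Lemma 3(a) applies. If $y^Tx\ne0$, then any $(x',t)\in K_{m+1}$ satisfies $0=x^T(M_mx'+ty)=t\,x^Ty$. So $t=0$ and $x'\in K_m\cap y^\perp$, which gives $\dim K_{m+1}=\dim K_m-1$.

- Suppose $\Delta_m=0$. Call the step unlucky if $y^TM_m^+y=a$, where $M_m^+$ is the pseudoinverse. For $j\notin Y(M_m)$ we have $e_j\perp K_m$, so $M_mM_m^+e_j=e_j$. The column $M_m^+e_j$ is not sparse, for otherwise it would be weak and $j$ would lie in $Y(M_m)$. Hence $M_m^+$ has at least $\delta N^2/4$ nonzero entries above the diagonal, and Lemma 3(b) applies. A vector $(x',-1)\in K_{m+1}$ would give $M_mx'=y$ and $a=y^Tx'=y^TM_m^+y$. So, unless the step is unlucky, $\dim K_{m+1}\le\dim K_m$.

Given the ordering and $M_m$, a step is thus unlucky with probability at most $\beta=O((Np)^{-1/4})=o(1)$. Call a step *normal* if it is neither interfering nor unlucky. Under (7), a normal step satisfies

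$$\Delta_{m+1}\le\max(\Delta_m-1,0). \tag{8}$$

*Most steps are normal.* The probability that, for some $j\le L$, at least $j/8$ of the last $j$ steps are unlucky is at most $\sum_{j\ge1}2^j\beta^{\lceil j/8\rceil}=O(\beta)$.

Given $M$ and the set of the first $m+1$ indices, the last of them is uniform in that set. By Lemma 5, each step is therefore interfering with probability at most $3r/N$. If at least $j/8$ of the last $j$ steps interfere, then so do at least $j'/16$ of the last $j'=\min(2^{\lceil\log_2j\rceil},L)$ steps. There are $O(\ln N)$ values of $j'$, and for each of them Markov's inequality gives probability at most $48r/N$. So whp, for every $1\le j\le L$, fewer than $j/4$ of the last $j$ steps fail to be normal.

*Conclusion.* Assume that all these likely events hold and that $\Delta_N>0$. Let $m\ge N-L$ be the last index with $\Delta_m=0$, or let $m=N-L$ if there is none. Put $j=N-m$. In both cases $\Delta_m\le j/4$. By (8), every normal step among the last $j$ lowers $\Delta$ by at least one. Hence

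$$\Delta_N<\Delta_m+2\cdot\frac j4-\frac{3j}4\le0,$$

a contradiction. □

**PROOF of Theorem 2.** If $p\ge2\ln N/N$, Lemmas 5 and 6 give $\ker M=0$ whp. So let $p<2\ln N/N$.

Let $X$ count the ordered pairs $(i,j)$ such that $\xi_{ij}=1$ and some sparse $x\in\ker M$ has $x_i\ne0$. By Lemma 6, whp $X$ bounds the number of touched indices in the support of $\ker M$.

Let $M^{ij}$ be the matrix $M$ with $\xi_{ij}$ reset to zero. For a pair counted by $X$,

$$M^{ij}x=-s_{ij}(x_je_i+x_ie_j).$$

Since $x_i\ne0$, the vector $x$ is weak for $M^{ij}$, and both $i$ and $j$ lie in $Y(M^{ij})$. The matrix $M^{ij}$ is independent of $\xi_{ij}$ and equals $M$ when $\xi_{ij}=0$. Therefore

$$\mathbf EX\le\sum_{i\ne j}\frac p{1-p}\,\mathbf P\big(\xi_{ij}=0,\ i,j\in Y(M)\big)\le2p\,\mathbf E|Y(M)|^2\le N^{1-2c+6\eta+o(1)}.$$

As $6\eta<\epsilon$, Markov's inequality proves the first assertion, and (4) follows. For $c>1/2$ take $\epsilon<2c-1$. Then whp $\ker M\subseteq\mathbb R^U$. Since $Mx=Fx$ for $x\in\mathbb R^U$, we obtain (5). □

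**Remark 7** The restriction $c>1/2$ in (5) cannot be lowered, even for $F=0$. Below this density, the random graph has pairs of leaves with a common neighbor, and they give further kernel vectors [7, Remark 1.3].

## 3 The trust region problem at a regular clique

Let $Q$ be a regular clique with defect $\tau$, and put

$$\mu=\tau-w_{\min},\qquad B=Z\bar AZ+\tau I.$$

Checking the rows inside and outside $Q$ gives

$$Bx^Q=\frac{\tau}{W(Q)}\,z. \tag{9}$$

**Proposition 8** *The stationary points with multiplier $\mu$ form the affine space $x^Q+\ker B$. Moreover, $\ker B$ is the $\mu$-eigenspace of $A^{(w)}$ projected onto $z^\perp$.*

**PROOF.** By (1), $A^{(w)}-\mu I=zz^T-B$. So $A^{(w)}x-\mu x\in\mathbb Rz$ exactly when $Bx=\gamma z$ for some $\gamma$. Multiplying by $x^Q$ and using (9), we get $\gamma=\tau z^Tx/W(Q)$. In particular $\ker B\subseteq z^\perp$. For $z^Tx=1$ the condition becomes $B(x-x^Q)=0$, and for $z^Tx=0$ it becomes $Bx=0$. □

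Thus $Q$ is degenerate exactly when $\ker B\ne0$, which is the eigenvalue case of [3, Section 3]. Let $B'$ be the corresponding matrix for $G'$, and let $U$ be the set of vertices outside $Q$ that lie in no flipped pair.

**Theorem 9** *Let $Q$ be a regular clique of any positively weighted graph. Fix $c,\epsilon>0$ and let $c\ln N/N\le p\le1/2$.*

*(a) Whp $\dim\ker B'\le|U|+N^{1-2c+\epsilon}$.*

*(b) If $c>1/2$, then whp $\ker B'=\ker B\cap\mathbb R^{Q\cup U}$.*

*(c) If $Np-\ln N\to\infty$, then $Q$ is whp nondegenerate in $G'$. If $Np-\ln N\to a\in\mathbb R$, it is nondegenerate with probability at least $\exp(-e^{-a})-o(1)$, and this bound is asymptotically attained.*

**PROOF.** Let $R=V\setminus Q$. The blocks $B_{QQ}=\tau I$ and $B_{QR}$ are not affected by the noise. Consider the Schur complements

$$F=B_{RR}-\tau^{-1}B_{RQ}B_{QR},\qquad M=B'_{RR}-\tau^{-1}B_{RQ}B_{QR}.$$

They are related by (3) with $s_{ij}=\pm z_iz_j$, the sign being determined by $G$. The map

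$$x_R\mapsto(-\tau^{-1}B_{QR}x_R,\ x_R)$$

is an isomorphism from $\ker F$ onto $\ker B$, and also from $\ker M$ onto $\ker B'$. So (a) and (b) follow from Theorem 2.

By (5), the probability that $U=\emptyset$ and $\ker M\ne0$ is $o(1)$ in the setting of (c). The set $U$ is distributed as the set of isolated vertices of $G(N,p)$. It is classical that $\mathbf P(U=\emptyset)$ tends to $1$ and to $\exp(-e^{-a})$ in the two cases.

For sharpness, take an edgeless graph with unit weights and let $Q$ be one vertex. Then $B$ is the all-ones matrix and $F=0$, so $Q$ is degenerate whenever $U\ne\emptyset$. □

## 4 The algorithm

QUALEX-MS chooses its multipliers with the help of a greedy estimate of the clique weight, and need not try the right one. We locate the multiplier through a vanishing coordinate instead. In this section the weights are positive integers written in binary, and $\mathrm{poly}$ denotes a fixed polynomial in the input length.

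Put $C(\tau)=\bar AZ^2+\tau I$, which equals $Z^{-1}BZ$, and consider the system

$$C(\tau)\chi=\tau\mathbf 1. \tag{10}$$

For a non-complete graph and $\tau>0$, its 0–1 solutions are precisely the characteristic vectors of the regular cliques with defect $\tau$. Indeed, a row with $\chi_i=1$ says that $i$ has no non-neighbor in the set. A row with $\chi_i=0$ says that the non-neighbors of $i$ in the set weigh $\tau$.

**Algorithm 1 (Regular Clique Listing)**

**Input:** *a non-complete graph with positive integer weights.*

**Output:** *its regular cliques, one after another.*

1. *Choose two non-adjacent vertices $u_1,u_2$.*
2. *For $v\in\{u_1,u_2\}$, compute the polynomial $P_v(\tau)$: the determinant of $C(\tau)$ with column $v$ replaced by $\mathbf 1$.*
3. *For each positive integer root $\tau$ of either polynomial, solve (10) by Gaussian elimination. Discard the inconsistent systems.*
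4. *Process the remaining systems in order of increasing number of free variables. For each, try all 0–1 values of the free variables and output every 0–1 solution.*

**Theorem 10** *Run Algorithm 1 on the perturbed graph $G'$.*

*(a) If $\ln N/N\le p\le1/2$, then whp it outputs $Q$ within $\mathrm{poly}$ steps.*

*(b) If $p=c\ln N/N$ with $0<c<1$ fixed, then whp it outputs $Q$ within $2^{(1+o(1))N^{1-c}}\mathrm{poly}$ steps.*

**PROOF.** Each $P_v$ is a monic integer polynomial of degree $n-1$. It can be computed by interpolation, and its integer roots can be isolated by Sturm sequences. Thus steps 1–3 take polynomial time and leave fewer than $2n$ systems.

Some $v\in\{u_1,u_2\}$ lies outside $Q$. At the defect $\tau$ of $Q$, equation (10) expresses $\mathbf 1$ through columns other than $v$, so $P_v(\tau)=0$. This system has $\dim\ker B'$ free variables, and no system processed before it has more. Hence $Q$ appears within $2^{\dim\ker B'}\mathrm{poly}$ steps.

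In case (a), $\mathbf E|U|=O(1)$, so Theorem 9(a) gives $\dim\ker B'\le\ln N$ whp. In case (b), $|U|=(1+o(1))N^{1-c}$ whp by Chebyshev's inequality, and we apply Theorem 9(a) with $\epsilon<c$. □

In case (a) we may stop after a fixed polynomial number of steps and return the heaviest clique listed. Whp it weighs at least $W(Q)$, so it is optimal whenever $Q$ is a maximum weight clique of $G'$.

## 5 Hardness results

In this section all weights equal one, $c$ is a fixed positive rational, and $p=c\ln N/N$. An algorithm receives $G'$, $|Q|$ and $\tau$. It may be randomized, and it must succeed with probability at least $1/2$ for every pair $(G,Q)$ with $N$ large. The randomized Exponential Time Hypothesis (rETH) states that, for some $\gamma>0$, no bounded-error algorithm solves 3-SAT on $k$ variables in time $O(2^{\gamma k})$.

We protect hard instances from the noise by blowing up their vertices, a device used for random deletions in [2]. There is an additional difficulty: the noise must avoid a solution that the reduction does not know. We handle it by the standard second moment comparison of a planted and an unplanted distribution.

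**Lemma 11** *Let an $n$-element set contain $kq$ disjoint blocks of size $t$, arranged in $k$ families of $q$ blocks. Under $\mathbf P_0$, flip every pair independently with probability $p\le1/2$. Under $\mathbf P_1$, form $Q$ from one uniformly random block of each family, and flip in this way only the pairs disjoint from $Q$. Then every event $\mathcal E$ determined by the flipped pairs and by independent coins satisfies*

$$\mathbf P_0(\mathcal E)\ge\mathbf P_1(\mathcal E)^2\exp\left(-2pk^2t^2-\frac kq(1-p)^{-nt}\right). \tag{11}$$

**PROOF.** Let $\Pi(Q)$ be the set of pairs meeting $Q$. The likelihood ratio $\Lambda=d\mathbf P_1/d\mathbf P_0$ is the average over $Q$ of

$$(1-p)^{-|\Pi(Q)|}\,\mathbf 1\{\text{no pair of }\Pi(Q)\text{ is flipped}\}.$$

For independent choices $Q_1,Q_2$ we have $|\Pi(Q_1)\cap\Pi(Q_2)|\le n|Q_1\cap Q_2|+k^2t^2$. Hence

$$\mathbf E_0\Lambda^2=\mathbf E\,(1-p)^{-|\Pi(Q_1)\cap\Pi(Q_2)|}\le(1-p)^{-k^2t^2}\left(1+\frac{(1-p)^{-nt}}q\right)^k.$$

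By Cauchy–Schwarz, $\mathbf P_1(\mathcal E)^2\le\mathbf P_0(\mathcal E)\,\mathbf E_0\Lambda^2$, and (11) follows. □

**Theorem 12** *Let $0<c<1$, and consider the task of finding a regular clique of $G'$ with defect $\tau$.*

*(a) It cannot be done in polynomial time unless $NP=RP$.*

*(b) Under rETH it cannot be done in time $2^{o(N^{1-c}/\ln N)}\mathrm{poly}$.*

*(c) Under rETH, if $c>1/2$, it cannot be done in time $2^{o(N^{1-c})}\mathrm{poly}$.*

**PROOF.** A *perfect code* of a graph is a vertex set meeting every closed neighborhood exactly once. The regular cliques of defect one in a non-complete graph are the perfect codes of its complement.

Take an instance of 1-in-3-SAT with $k$ variables. Its constraints are the clauses and the pairs $\{x,\bar x\}$, each of which must contain exactly one true literal. Build a graph $H$ with a vertex for each literal and an edge $x\bar x$ for each variable. For each constraint add two non-adjacent vertices, both joined to its literals.

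A perfect code containing one of these two vertices would contain none of their neighbors. It would then contain both of them and dominate a literal twice. It follows that the perfect codes of $H$ are exactly the satisfying assignments, and they have size $k$.

Let $m$ be the order of $H$. The problem 1-in-3-SAT is NP-complete [19], by a reduction from 3-SAT of linear size. By the sparsification lemma [16], rETH therefore excludes finding a perfect code of $H$ in time $O(2^{\gamma'm})$ for some $\gamma'>0$.

For a parameter $1\le\lambda\le m$, put $q=\lceil(\lambda m^c)^{1/(1-c)}\rceil$. Replace each vertex $h$ of $H$ by a clique $V_h$ of size $q$, and each edge by a complete bipartite graph. Let $G$ be the complement of the result. Then $n=mq$ is polynomial in $m$, and with $N=n-k$ we have, for large $m$,

$$q\ge\lambda n^c,\qquad n^{1-c}\le2\lambda m,\qquad pk=o(1/\lambda),\qquad(1-p)^{-n}\le2n^c. \tag{12}$$

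The reduction flips *all* pairs of $G$ with probability $p$ and runs the supposed algorithm with parameters $k$ and $\tau=1$. It projects the output to $H$ and checks whether the result is a perfect code.

Suppose $H$ has a perfect code $S$. Choosing one vertex from each $V_h$, $h\in S$, gives a regular clique of $G$ with defect one. We are thus in the setting of Lemma 11 with $t=1$. Under $\mathbf P_1$ the algorithm succeeds with probability at least $1/2$.

We claim that if $c>1/2$ or $\lambda\ge8\ln m$, then under $\mathbf P_1$, whp every regular clique of $G'$ with defect one projects to a perfect code of $H$. Let $\chi$ be the characteristic vector of such a clique, so that $B'\chi=\mathbf 1$. It suffices to find in each $V_h$ a vertex $v$ with $(B\chi)_v=1$. Indeed, $(B\chi)_v$ counts the chosen vertices lying over the closed neighborhood of $h$.

Let $c>1/2$, and let $\chi_Q$ be the characteristic vector of $Q$. Theorem 9(b) gives $\chi-\chi_Q\in\ker B'\subseteq\ker B$. Hence $B\chi=\mathbf 1$.

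Now let $\lambda\ge8\ln m$. Any vertex in no flipped pair will do, since its rows in $B$ and $B'$ agree. The expected number of flips inside $V_h$ is at most $q^2p=o(q)$. By Chernoff's bound there are at most $q/4$ of them, except with probability $2^{-q/4}$. At least $q/2$ vertices of $V_h$ avoid these flips. Each of them independently avoids all other flips with probability at least $n^{-c}/2$. The probability that none does is at most $e^{-\lambda/4}\le m^{-2}$. A union bound over $h$ proves the claim.

So under $\mathbf P_1$ a perfect code is obtained with probability at least $1/3$. By (11) and (12), the actual reduction obtains one with probability at least $e^{-3m/\lambda}/9$. We repeat it $O(e^{3m/\lambda})$ times.

For (a), take $\lambda=m$. For (b), take $\lambda=\lceil8\ln m\rceil$. Then $N^{1-c}/\ln N=O(m)$, and the total time is $2^{o(m)}$. For (c), take $\lambda$ to be a large constant. The total time is then $e^{3m/\lambda}2^{o(m)}=O(2^{\gamma'm})$. □

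Theorem 12 concerns finding a regular clique. For the maximum clique problem itself, noise of order $\ln N/N$ is also necessary.

**Theorem 13** *Let $0<c<1/6$. Unless $NP=RP$, no polynomial algorithm finds a clique of $G'$ of size at least $|Q|$. This holds even on instances where $\tau=6$ and $Q$ is whp a maximum clique of $G'$.*

**PROOF.** We reduce from 3-edge-colorability of cubic graphs [15]. Given a cubic graph with $k$ edges, let $H$ have a vertex $(e,a)$ for each edge $e$ and each color $a\in\{1,2,3\}$. Join two vertices if they have the same edge, or if they have the same color and incident edges. Then $H$ is 6-regular. Its independent sets have size at most $k$, and those of size $k$ are the proper edge colorings.

If $S$ is such a coloring, every $(e,a)\notin S$ has exactly three neighbors in $S$. One comes from $e$ itself, and one from each endpoint of $e$.

Put $q=k^b$, where $b$ is a fixed integer with $b\ge\max\{2,(1+6c)/(1-6c)\}$. Let $\Gamma_0$ have the vertices $(h,i,s)$ with $h\in V(H)$, $1\le i\le q$ and $1\le s\le3$. Join $(h,i,s)$ to $(h',i',s')$ when

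$$(h=h'\text{ and }i\ne i')\qquad\text{or}\qquad(hh'\in E(H)\text{ and }s=s').$$

Obtain $\Gamma$ by replacing each vertex of $\Gamma_0$ with two non-adjacent copies, so that each edge becomes four edges. Let $G$ be the complement of $\Gamma$. Here $n=18kq$ and $N=n-6k$.

The six vertices of $\Gamma$ with a given $(h,i)$ form a block. For a coloring $S$, choose one block for each $h\in S$. Their union is independent in $\Gamma$, and every other vertex has exactly six neighbors in it. So it is a regular clique of $G$ with size $6k$ and defect $6$. We apply Lemma 11 with $t=6$. Since $pk^2\to0$ and $k(1-p)^{-6n}=O(kn^{6c})=O(q)$, the exponent in (11) is bounded.

Project the edges of $\Gamma$ deleted by the noise to a multigraph $D$ on the vertices of $\Gamma_0$. The graph $\Gamma_0$ has $9kq$ vertices and degrees below $9q$, and $qp=O(\ln k/k)$. So the expected number of cycles in $D$, double edges included, is at most

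$$\sum_{\ell\ge2}9kq\,(9q)^{\ell-1}(4p)^\ell=k\sum_{\ell\ge2}(36qp)^\ell=o(1).$$

Hence whp $D$ is a forest without double edges. Assume this, and let $I$ be a clique of $G'$. Every edge of $\Gamma$ inside $I$ was deleted. Therefore the projection of $I$ induces a forest in $\Gamma_0$, in which the vertices with both copies in $I$ are isolated.

Keep these isolated vertices and the larger side of a bipartition of the rest. This gives an independent set of $\Gamma_0$ of size at least $|I|/2$. At least a third of it has the same coordinate $s$, and this part projects injectively to an independent set of $H$. We have thus constructed, in polynomial time, an independent set of $H$ of size at least $|I|/6$.

Consequently $|I|\le6k$, so $Q$ is a maximum clique of $G'$. Moreover, every clique of size $6k$ yields an edge coloring. By Lemma 11, flipping all pairs of $G$ and running the supposed algorithm finds a coloring with probability bounded away from zero whenever one exists. □

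## 6 Remarks and conclusions

The degeneracy of a regular clique is removed, whp, by flipping about $\frac12N\ln N$ random pairs outside the clique, whatever the graph and the weights. For $p\ge c\ln N/N$ with $c>1/2$, whp the only degenerate directions that survive are original ones vanishing on all touched vertices. Unless $NP=RP$, the density $\ln N/N$ is also the sharp threshold for finding regular cliques in polynomial time.

The constant in the threshold for finding *some* clique of size $|Q|$ remains open: Theorems 10 and 13 place it between $1/6$ and $1$. The instances of Theorem 12 cannot settle it. For unit weights and $\tau=1$, linear programming gives a nonnegative solution $\chi$ of (10). The point $\chi/|Q|$ lies in the simplex and has objective value $1-1/|Q|$, so [3, Lemma 2] turns it into a clique of size at least $|Q|$.

Our results assume exact regularity and exact arithmetic, and they say nothing about the benchmark performance of QUALEX-MS. A lower bound on the least singular value of $M$, for polynomially bounded data in the range of Theorem 2, would be a first step towards a version for nearly regular cliques.
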